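\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\closepf}{\hfill$\blacksquare$}

\title{Sharp Sampling Thresholds for Realized GARCH-It\^o Models with Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many days of noisy high-frequency prices can be used at the parametric rate in the realized GARCH-It\^o model when the drift is unknown. We observe $n$ days of $m$ equispaced prices from a stationary model with positive volatility, i.i.d.\ sub-Gaussian noise, and sub-Gaussian jump sizes with a bounded density. The drift is predictable, has bounded moments, and is $s$-H\"older in the moment sense within each day, where $0\le s\le1/4$. We prove that the GARCH parameter can be estimated uniformly at rate $n^{-1/2}$ if and only if $n=O(m^{(2+4s)/3})$. Without smoothness ($s=0$) the threshold is $m^{2/3}$ and the minimax rate is $n^{-1/2}+n^{-1/8}m^{-1/4}+m^{-1/2}$. Option data that obey a linear measurement equation with unknown coefficients do not improve these results. For $s=0$, the usual quasi-likelihood estimator has worst-case error of order at least $m^{-1/4}$ for every choice of nonnegative daily realized measures with uniform $L_2$ error $O(m^{-1/4})$ and bounded twelfth moments. The optimal rate is attained with deliberately noisier measures and instrumental variables.
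\end{abstract}

\section{Introduction}

Daily volatility dynamics are commonly fitted to realized measures computed from intraday prices. The realized GARCH model \citep{hhs} does so in discrete time, and the unified GARCH-It\^o model \citep{kw} places a GARCH recursion inside a diffusion. \citet{source} combined the two in the realized GARCH-It\^o model, whose conditional daily variance responds to past integrated volatilities and jump variations. With $n$ days and $m$ noisy prices per day, their quasi-maximum likelihood estimator, called QMLE-HL, has error $O_p(n^{-1/2}+m^{-1/4})$ and is asymptotically normal if $n^2/m\to0$. They remarked that $n/m\to0$ would suffice if the measurement errors were martingale differences, and they obtained the same rate after adding option data. For a related network model, \citet{song} worked under $n/m\to0$ by assuming that the errors are conditionally centered up to a bias of order $1/m$.

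The model of \citet{source} allows a general predictable drift, which is set to zero for estimation because it is regarded as negligible. This is justified for a fixed drift on a fixed time interval, where the optimal rate under noise is $m^{-1/4}$ \citep{gj,reiss}. Drift effects have been studied in finite samples \citep{ls} and for exploding drifts \citep{cor}. Over many days, however, a drift of ordinary size matters. Heuristically, $\mu_t=\Delta^{-1/2}(B_t-B_{t-\Delta})$ has unit variance and integrates to about $\Delta^{1/2}B_t$. It therefore looks like extra volatility on time scales longer than $\Delta$, while shorter scales are obscured by the noise.

In this paper, we find the exact cost of this effect. Under Assumptions \ref{A1} and \ref{A2} below, with drift smoothness $0\le s\le1/4$ and $n\le m$, the minimax rate is
\begin{equation}\label{rate}
n^{-1/2}+d_s,\qquad d_s=(nm^2)^{-(1+2s)/(8+4s)}.
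\end{equation}
For $s=0$ we obtain the rate for all $n$. The condition $n^2/m\to0$ can be replaced by $n^3/m^{2+4s}\to0$, with the same limit law, and the exponent cannot be improved. In particular, $n/m\to0$ is sufficient at $s=1/4$ and for no smaller $s$. At $s=0$ the improvement requires a new estimator, because we show that the term $m^{-1/4}$ is sharp for QMLE-HL.

The closest lower bounds hide variance in other components of the price. \citet{jr} used small jumps, \citet{liu} used jumps that react to the price within a sampling interval, and \citet{cdm} studied an added fractional component. These results concern a fixed time span. Our construction rests on the classical fact that a Brownian motion plus a smooth independent Gaussian process is a Brownian motion with adapted drift in its own filtration \citep{kb,hitsuda,cheridito}. Our estimator builds on pre-averaging \citep{jlmpv}, thresholding \citep{mancini}, and instruments for mismeasured volatility \citep{hl}.

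Section \ref{S2} recalls the model. Section \ref{S3} gives the lower bounds and the estimator that attains them, and Section \ref{S4} concludes. Proofs are deferred to the Appendix.

\section{Realized GARCH-It\^o model}\label{S2}

Let $B$ and $W$ be Brownian motions with correlation $\rho\in[-1,1]$. Independently of them, let jumps of i.i.d.\ sizes $L_T$ arrive at the times $T$ of a Poisson process with intensity $\lambda$. These processes are indexed by $\mathbb R$ and adapted to a filtration $(\mathcal F_t)$, and their increments after $t$ are independent of $\mathcal F_t$. Put $Z_{i,u}=W_{i-1+u}-W_{i-1}$ and $\omega_L=E L_T^2$.

\begin{definition}[\citealp{source}]
The log price is $X_t=\int_0^t\mu_r\,dr+\int_0^t\sigma_r\,dB_r+\sum_{0<T\le t}L_T$, where $\mu$ is predictable and $V=\sigma^2$ satisfies, for $0\le u\le1$,
\begin{align*}
V_{i-1+u}&=F_i(u)+\alpha\int_0^uV_{i-1+r}\,dr,\\
F_i(u)&=V_{i-1}(1-u+\gamma u^2)+\gamma\omega_1u^2-\omega_2u
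+\beta\!\!\sum_{i-1<T\le i-1+u}\!\!L_T^2+\nu(1-u)Z_{i,u}^2 .
\end{align*}
\end{definition}

Write $I_i=\int_{i-1}^iV_t\,dt$, $J_i=\sum_{i-1<T\le i}L_T^2$, $x_i=(I_i,J_i)^\top$, $\omega=\gamma\omega_1-\omega_2$, and
\begin{align*}
\kappa&=\int_0^1e^{\alpha(1-u)}(1-u+\gamma u^2)\,du,\\
\kappa_0&=\int_0^1e^{\alpha(1-u)}\{\gamma\omega_1u^2-\omega_2u+\beta\lambda\omega_Lu+\nu u(1-u)\}\,du .
\end{align*}
The target is the GARCH parameter $\theta=(\omega^g,\alpha^g,\beta^g,\gamma)$, where $\omega^g=\kappa\omega+(1-\gamma)\kappa_0$, $\alpha^g=\kappa\alpha$ and $\beta^g=\kappa\beta$. The persistence is $\phi=\alpha^g+\gamma$. We write $\|\cdot\|_p$ for the $L_p$ norm. Positive constants $c,C$ may depend on the model class, but not on $n$, $m$ or the law within the class.

\begin{assumption}\label{A1}
The vector $(\omega_1,\omega_2,\alpha,\beta,\gamma,\nu,\lambda)$ lies in a compact set $\mathcal K$ with nonempty interior. On $\mathcal K$, the numbers $\omega,\alpha,\beta,\gamma,\nu,\lambda$ are positive, $\alpha<1$, $\phi<1$, and
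\begin{equation}\label{pos}
\frac{\omega}{1-\gamma}(1-u+\gamma u^2)+\gamma\omega_1u^2-\omega_2u>0,\qquad0\le u\le1 .
\end{equation}
The sequence $(V_i)$ is the stationary solution. The jump sizes have a density bounded by a constant $K_0\ge1$, and $\|L_T\|_p\le K_0\sqrt p$ for all $p\ge1$.
\end{assumption}

Condition \eqref{pos} keeps the volatility positive. Part (a) below is essentially Proposition 1 of \citet{source}.

\begin{proposition}\label{P1}
Let Assumption \ref{A1} hold and put $h_i=\kappa V_{i-1}+\kappa_0$.
\begin{enumerate}
\item[(a)] We have $I_i=h_i+D_i$ and $h_{i+1}=\omega^g+\gamma h_i+\alpha^gI_i+\beta^gJ_i$. The pairs $(D_i,J_i)$ are i.i.d., each is independent of $\mathcal F_{i-1}$, and $ED_i=0$.
\item[(b)] We have $V_t\ge c$, $\omega^g\ge c$, and $\|\sup_{[i-1,i]}V\|_p\le Cp^2$ for all $p\ge1$.
\item[(c)] Within a day, $V$ is the sum of a martingale whose increment over $[r,t]$ has variance at most $C(t-r)$ and an absolutely continuous process whose derivative is bounded in $L_2$.
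\end{enumerate}
\end{proposition}

\section{Parameter estimation}\label{S3}

\subsection{The model set-up}

The stock data are the exact daily prices $X_0,\dots,X_n$ and
\[
Y_{i,j}=X_{i-1+j/m}+\epsilon_{i,j},\qquad1\le i\le n,\quad1\le j<m .
\]
As in \citet{source}, the option data are $NV_{i-1}=b+ah_i+e_i$. Define $\|\xi\|_*=\sup_{p\ge1}p^{-3}\|\xi\|_p$, which is finite for bounded, Gaussian and sub-exponential variables.

\begin{assumption}\label{A2}
Let $K>0$ and $0\le s\le1/4$ be given.
\begin{enumerate}
\item[(a)] We have $\|\mu_t\|_*\le K$ for all $t$, and $\|\mu_t-\mu_r\|_*\le2K|t-r|^s$ whenever $r,t\in(i-1,i)$.
\item[(b)] The $\epsilon_{i,j}$ are i.i.d., centered and independent of $\mathcal F_\infty$, and $\|\epsilon_{i,j}\|_p\le K_0\sqrt p$ for all $p\ge1$.
\item[(c)] The unknown pair $(a,b)$ lies in a nondegenerate compact box in $(0,\infty)^2$. The $e_i$ are i.i.d., centered and independent of all other inputs, with variance at most $K_0$.
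\end{enumerate}
\end{assumption}

Let $\PP_s$ be the class of laws that satisfy Assumptions \ref{A1} and \ref{A2}. For $s=0$, the second condition in (a) follows from the first. The symbols $O_p$ and $o_p$ are uniform over $\PP_s$ as $\min(n,m)\to\infty$.

Fix a compact box $\Theta\subset(0,\infty)^3\times(0,1)$ whose interior contains the closure of the set of possible true values $\theta_0$. For daily measures $y=(y_i)$ in $\mathbb R^2$, let
\[
h_i(\theta;y)=\frac{\omega^g}{1-\gamma}+\sum_{l=1}^{i-1}\gamma^{l-1}(\alpha^g,\beta^g)\,y_{i-l},\qquad
z_i(\theta;y)=\frac{\dot h_i(\theta;y)}{h_i(\theta;y)^2},
\]
where a dot denotes differentiation in $\theta$. We omit the argument $y$ when $y=x$ and the sum runs over all $l\ge1$, and we also omit $\theta$ when $\theta=\theta_0$. This agrees with the definition of $h_i$ above. Put $H=E[z_1\dot h_1^\top]$.

\subsection{Lower bounds for all estimators}

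We call $r_{n,m}$ a \emph{lower rate} for a parameter over a class if there is $c>0$ with the following property. For all $n\ge1$ and $m\ge2$ in the stated range, every estimator has error at least $cr_{n,m}$ with probability at least $1/4$ under some law in the class. Estimators may use both stock and option data unless we say otherwise.

\begin{theorem}\label{T1}
For $n\le m^2$, $n^{-1/2}+d_s$ is a lower rate for $\omega^g$ over $\PP_s$. For all $n$, $n^{-1/2}+n^{-1/8}m^{-1/4}+m^{-1/2}$ is a lower rate for $\omega^g$ over $\PP_0$. If $m\to\infty$ and $n^3/m^{2+4s}\to\infty$, no estimator of $\omega^g$ has error $O_p(n^{-1/2})$ uniformly over $\PP_s$.
\end{theorem}

The next theorem shows that the obstruction persists for a single fixed law, for bounded drifts, and for the other coefficients.

\begin{theorem}\label{T2}
Let $n\le m^2$.
\begin{enumerate}
\item[(a)] For every sequence $n=n(m)\to\infty$ and every sequence of estimators $\widehat\omega^g$, there is one law $P\in\PP_s$, not depending on $m$, such that
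$\limsup_{m}P(|\widehat\omega^g-\omega^g|\ge cd_s)\ge1/4$.
\item[(b)] Over the laws in $\PP_0$ with $\sup_t|\mu_t|\le K$, $d_0/\sqrt{\log m}$ is a lower rate for $\omega^g$.
\item[(c)] With stock data alone, $d_0$ is a lower rate over $\PP_0$ for each of $\alpha^g$, $\beta^g$, $\gamma$ and $\phi$. With stock and option data, it is a lower rate for each of $\omega^g$ and $\beta^g$, even if $\rho$ is confined to a given open subinterval of $(-1,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Options do improve the rate for the persistence. The sequence $h_i$ is AR(1) with coefficient $\phi$, so the ratio of the sample autocovariances of $NV_i$ at lags two and one estimates $\phi$ at rate $n^{-1/2}$. By Theorem \ref{T2}(c), stock data cannot do so over $\PP_0$ when $m^{2/3}\ll n\le m^2$.
\end{remark}

\subsection{Lower bounds for quasi-maximum likelihood estimation}

A \emph{daily measure} is a function of the observed price increments of one day. Given nonnegative daily measures $y_i=(RV_i,JV_i)^\top$, the QMLE-HL $\widehat\theta^{GH}$ maximizes $-\sum_{i}\{\log h_i(\theta;y)+RV_i/h_i(\theta;y)\}$ over $\Theta$.

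\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] For any daily measure $RV_1$, let $\mathsf b=\sup_{\PP_0}|E(RV_1-I_1)|$ and $\mathsf e=\sup_{\PP_0}\|RV_1-I_1\|_2$. If $\mathsf e<\infty$, then $\mathsf b\ge cm^{-1/2}$ and $\mathsf b\ge c\min\{1,(m\mathsf e)^{-1/3}\}$.
\item[(b)] Suppose that $\|y_i-x_i\|_2\le Cm^{-1/4}$ and $\|y_i\|_{12}\le C$, uniformly in $i$ and over $\PP_0$. Then there is $c>0$ such that, for all large $n$ and $m$,
\[
\sup_{P\in\PP_0}P\big(|\widehat\theta^{GH}-\theta_0|\ge cm^{-1/4}\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The accuracy condition in (b) is Assumption 1(e) of \citet{source}, made uniform. By (a), every measure that satisfies it has worst-case bias of the full order $m^{-1/4}$. Its errors therefore cannot be martingale differences throughout $\PP_0$. By (b), uniform root-$n$ consistency of QMLE-HL requires $n=O(m^{1/2})$. The proof is local in $\theta$ and is unchanged if $h_1(\theta;y)$ is replaced by another smooth positive function of $\theta$, such as the starting value in \citet{source}.
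\end{remark}

\subsection{Estimation based on two realized measures}

\subsubsection{Estimation procedure}

Theorem \ref{T3}(a) says that less bias must be paid for with more variance. We therefore compute an accurate measure, which serves as an instrument, and a noisy measure with small bias, which enters the estimating equation linearly.

Fix a day and drop its index. For integers $k\ge1$ and $1\le j\le m-12k$, put
\[
\bar Y_j=\frac1k\sum_{l=0}^{k-1}(Y_{j+6k+6l}-Y_{j+6l}),\qquad q_j=\frac{\bar Y_j\bar Y_{j+3}}{c_k},
\]
where $c_k=\frac13\int g(u)g(u-3)\,du\asymp k$ and $g(u)=k^{-1}\sum_{l=0}^{k-1}1\{6l<u\le6l+6k\}$.

Let $k_0=\lceil\sqrt m\rceil$. An index $j\equiv0\pmod3$ is an \emph{alarm} if $|\bar Y_j|>m^{-1/5}$ at bandwidth $k_0$. Put $\chi_j=1$ if $j$ is within $24k_0$ of an alarm, of $0$, or of $m$, and $\chi_j=0$ otherwise. For $\iota\in\{1,2\}$ and $k\le k_0$, define
\[
x^{(k,\iota)}=\sum_{j\equiv\iota\ (\mathrm{mod}\ 3)}q_j\,(1-\chi_j,\ \chi_j)^\top .
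\]
The accurate measure $\widehat x_i$ is the coordinatewise positive part of $x_i^{(k_0,1)}$. The noisy measure is $\widetilde x_i=(\widetilde I_i,\widetilde J_i)^\top=x_i^{(k,2)}$ with
\begin{equation}\label{k}
k=\min\big\{k_0,\ \lceil m(nm^2)^{-1/(4+2s)}\rceil\big\}.
\end{equation}

We next need a starting value. Let $\psi_l=\Cov(I_{i+l},J_i)/\Var(J_i)$. Proposition \ref{P1}(a) gives $\psi_1=\alpha^g\psi_0+\beta^g$, $\psi_2=\phi\psi_1$, and, with $D_i^\circ=D_i-\psi_0J_i$,
\begin{equation}\label{ma}
I_{i+1}-\phi I_i-\psi_0J_{i+1}-(\psi_1-\phi\psi_0)J_i=\omega^g+D^\circ_{i+1}-\gamma D_i^\circ .
\end{equation}
Thus $\phi=\psi_2/\psi_1$, and the lag-one autocorrelation $-\gamma/(1+\gamma^2)$ of \eqref{ma} determines $\gamma\in(0,1)$. Then $\alpha^g=\phi-\gamma$, $\beta^g=\psi_1-\alpha^g\psi_0$, and $\omega^g=(1-\phi)EI_i-\beta^gEJ_i$. Let $\check\theta$ be obtained from these formulas with the sample means and autocovariances of $\widehat x_i$. If the result is undefined or outside $\Theta$, take a fixed point of $\Theta$.

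With $\widehat z_i(\theta)=z_i(\theta;\widehat x)$, our estimator is $\widehat\theta=\check\theta+\widehat H^{-1}\Psi(\check\theta)$, where
\[
\Psi(\theta)=\frac1n\sum_{i=1}^n\widehat z_i(\theta)\{\widetilde I_i-h_i(\theta;\widetilde x)\},\qquad
\widehat H=\frac1n\sum_{i=1}^n\widehat z_i(\check\theta)\,\dot h_i(\check\theta;\widehat x)^\top .
\]
If $\widehat H$ is singular, we set $\widehat\theta=\check\theta$. No option data are used.

\subsubsection{Asymptotic theory}

\begin{theorem}\label{T4}
Uniformly over $\PP_s$, as $\min(n,m)\to\infty$,
\[
\widehat\theta-\theta_0=H^{-1}\frac1n\sum_{i=1}^nz_iD_i+o_p(n^{-1/2})+O_p(d_s+m^{-1/2}).
\]
In particular, $\widehat\theta-\theta_0=O_p(n^{-1/2}+d_s+m^{-1/2})$. If $n^3/m^{2+4s}\to0$, then under each law in $\PP_s$,
\[
\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}N\big(0,\ E[D_1^2]\,H^{-1}E[z_1z_1^\top]H^{-1}\big).
\]
\end{theorem}

\begin{remark}
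Theorems \ref{T1} and \ref{T4} match for $n\le m$, and for all $n$ when $s=0$. Since $(2+4s)/3\le1$, they show that uniform root-$n$ estimation is possible exactly when $n=O(m^{(2+4s)/3})$. The leading term, and hence the limit law, is the one obtained for QMLE-HL by \citet{source} with zero drift and $n^2/m\to0$.
\end{remark}

\section{Conclusion}\label{S4}

Under Assumptions \ref{A1} and \ref{A2}, the regularity of the drift decides how long a sample supports root-$n$ inference. For a drift with no smoothness, QMLE-HL with accurate realized measures cannot go beyond order $m^{1/2}$ days, whereas the best estimator reaches order $m^{2/3}$. Reaching order $m$ requires H\"older exponent $1/4$.

Some questions remain. We have not determined the minimax rate for $s>0$ and all $n>m$, or the threshold for $s>1/4$. For uniformly bounded drifts, our bounds on the term $d_0$ differ by a factor $\sqrt{\log m}$. Dependent noise, adaptation to $s$, and finite sample performance are not studied here.

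\appendix
\section{Appendix}

Below, $\bar\gamma\in(0,1)$ is a generic constant, $\mathbf I$ is the identity matrix, and $\|\cdot\|_F$ is the Frobenius norm. When we work within one day, we identify it with $[0,1]$.

\subsection{Proof of Proposition \ref{P1} and preliminary bounds}

Solving the linear equation for $V$ gives $\int_0^uV_{i-1+r}\,dr=\int_0^ue^{\alpha(u-r)}F_i(r)\,dr$. At $u=1$ this yields $I_i=h_i+D_i$. Here $D_i$ is a centered function of the jumps on day $i$ plus $\nu(Q_i-EQ_i)$, where
\[
Q_i=\int_0^1e^{\alpha(1-u)}(1-u)Z_{i,u}^2\,du .
\]
Also $V_i=\omega+\gamma V_{i-1}+\alpha I_i+\beta J_i$, which proves (a).

The variables $V_i-\phi V_{i-1}$ are i.i.d. Their $L_p$ norms are at most $Cp^2$, because $\|J_i\|_p\le\|N\|_p\|L_T^2\|_p$, where $N$ is the daily number of jumps. The stationary solution is thus the limit of solutions started in the remote past at $\omega/(1-\gamma)$. If $V_{i-1}\ge\omega/(1-\gamma)$, then \eqref{pos} gives $V\ge F_i\ge c$ on day $i$, and $V_i\ge\omega/(1-\gamma)$. Integrating \eqref{pos} against $e^{\alpha(1-u)}$ gives $\omega^g\ge c$. The bound $\sup_{[i-1,i]}V\le C(1+V_{i-1}+J_i+\sup_uZ_{i,u}^2)$ completes (b). Part (c) follows by applying It\^o's formula to $(1-u)Z_{i,u}^2$ and compensating the jumps. \closepf

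\medskip
We record three facts for later use.

\emph{Averages.} The increments of $B$ and $W$ and the jumps on different days are i.i.d.\ blocks. Let a superscript $(l)$ mean that block $l$ is replaced by an independent copy. The Efron--Stein inequality $\Var\Phi\le\frac12\sum_lE(\Phi-\Phi^{(l)})^2$ \citep{steele} gives
\begin{equation}\label{ES}
\|\Phi_i-\Phi_i^{(l)}\|_2\le A\bar\gamma^{|i-l|}\ \text{ for all }i,l
\quad\Longrightarrow\quad
\Var\Big(\frac1n\sum_{i=1}^n\Phi_i\Big)\le\frac{CA^2}{n}.
\end{equation}
Since $V_i$ is AR(1), $V_i-V_i^{(l)}$ and $x_i-x_i^{(l)}$ vanish for $i<l$ and are $O(\bar\gamma^{i-l})$ in every $L_p$ otherwise.

\emph{Envelopes.} For nonnegative data and $\theta\in\Theta$, we have $h_i(\theta;y)\ge c$. This function and its first three derivatives in $\theta$ are affine in $y$, with geometrically decaying coefficients. For two nonnegative sequences put $\Gamma_i=1+\sum_{l\ge0}\bar\gamma^l(|y_{i-l}|+|y'_{i-l}|)$, with daily measures set to zero before day one. Then, for $j=0,1,2$ and uniformly on $\Theta$,
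\begin{equation}\label{env}
\begin{gathered}
|\partial_\theta^jz_i(\theta;y)|\le C\Gamma_i^{j+1},\\
|\partial_\theta^jz_i(\theta;y)-\partial_\theta^jz_i(\theta;y')|\le C\Gamma_i^{j+1}\sum_{l\ge1}\bar\gamma^l|y_{i-l}-y'_{i-l}| .
\end{gathered}
\end{equation}
The same bounds hold when $y'$ is the two-sided sequence $x$.

\emph{Nondegeneracy.} The bounded jump density gives $\Var J_i\ge c$. Since $Q_i$ is independent of the jumps, the covariance matrix of $(D_i,J_i)$ is at least $c\mathbf I$, and hence $\Var h_i\ge c$. As $h_i$ is independent of $(D_i,J_i)$, the second moment matrix of $(1,I_i,J_i,h_i)^\top=\dot h_{i+1}-\gamma\dot h_i$ is at least $c\mathbf I$. For unit vectors $v$ we obtain
$c\le\|v^\top\dot h_i\|_2^2\le\|v^\top\dot h_i/h_i\|_2\|v^\top\dot h_i\|_4\|h_i\|_4$.
Therefore $H\succeq c\mathbf I$.

\subsection{Proof of Theorem \ref{T1}}

In all lower bounds we fix an interior point of $\mathcal K$, an interior $(a,b)$, admissible laws for $L_T$ and $e_i$, and $N(0,\eta^2)$ noise with $0<\eta\le1$. Unless stated otherwise, $\rho=0$. Let $\HH$ be generated by the whole paths of $W$ and of the jumps. Write $B=\rho W+\sqrt{1-\rho^2}B^\perp$ and $\varsigma_t^2=(1-\rho^2)V_t$, so that $\varsigma_t^2\ge v$ for a constant $v>0$.

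\begin{lemma}\label{L1}
Let $f_t$, $0<t\le1$, be a vector process with bounded left-continuous paths, adapted to $W$ and the jumps. Define
\[
\Pi_t=\Big(\mathbf I+\int_0^tf_rf_r^\top\varsigma_r^{-2}dr\Big)^{-1},\qquad
\mu_t=f_t^\top\int_0^t\Pi_rf_r\varsigma_r^{-1}\,dB^\perp_r .
\]
Given $\HH$, the process $\int_0^t\varsigma\,dB^\perp+\int_0^t\mu\,dr$ has the law of $\int_0^t\varsigma\,dB^\perp+\xi^\top\int_0^tf\,dr$, where $\xi$ is an independent standard normal vector. If $\int_0^1ff^\top dr\preceq A\mathbf I$, then
\[
\Var(\mu_t\mid\HH)\le\frac{A|f_t|^2}{v},\qquad
\Var(\mu_t-\mu_r\mid\HH)\le\frac2v\big\{A|f_t-f_r|^2+|t-r|\sup|f|^4\big\}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L1}.}
This is the Kalman--Bucy innovation representation, which we verify directly. Condition on $\HH$, so that both processes are centered Gaussian. Since $d\Pi_t=-\Pi_tf_tf_t^\top\Pi_t\varsigma_t^{-2}dt$, the stochastic integral in $\mu_t$ has covariance $\mathbf I-\Pi_t$. Apart from the Brownian term, the covariance density of the first process at $r<t$ is therefore
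\[
f_t^\top\Pi_rf_r+f_t^\top(\mathbf I-\Pi_r)f_r=f_t^\top f_r,
\]
as for the second process. The variance bounds follow from $\mathbf I-\Pi_t\preceq(A/v)\mathbf I$ and $\Pi_t\preceq\mathbf I$, by changing the two factors of $\mu$ one at a time. \closepf

\medskip
We restart this drift on each day. Given $\HH$, the observed increments on different days are then independent Gaussian vectors. We use the following bound on the Kullback--Leibler divergence: if $\Sigma_0,\Sigma_1\succeq\Sigma\succ0$, then
\begin{equation}\label{KL}
\mathrm{KL}\{N(0,\Sigma_0),N(0,\Sigma_1)\}\le\tfrac12\|\Sigma^{-1/2}(\Sigma_1-\Sigma_0)\Sigma^{-1/2}\|_F^2 .
\end{equation}
Indeed, the two directed divergences sum to $\frac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}$. If two data laws are within $1/2$ in total variation, every estimator errs by at least half the parameter gap with probability at least $1/4$ under one of them. By Pinsker's inequality, a small divergence suffices. For a rate that is a sum, it is enough to treat each term.

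\emph{The shift.} Replace $(\omega_1,\omega_2,b)$ by $(\omega_1-\delta,\ \omega_2-(1-\alpha)\delta,\ b-a\delta)$. This is admissible for $0\le\delta\le\delta_0$, with $\delta_0>0$ small. Substitution shows that $V$ becomes $V+\delta$. Hence $h_i$ increases by $\delta$, $\omega^g$ increases by $(1-\phi)\delta$, and $NV_{i-1}$ is unchanged. Let $P'$ be the shifted law with no drift. Given $\HH$, its price on a day has the law of the unshifted driftless price plus $\sqrt\delta\widetilde B$, where $\widetilde B$ is an independent Brownian motion.

\emph{The term $d_s$.} For $1\le M\le m$, let $P$ be the unshifted law with the drift of Lemma \ref{L1} for
\begin{equation}\label{cos}
f_t=\sqrt\delta\,\big(1,\ \sqrt2\cos\pi t,\ \dots,\ \sqrt2\cos\pi(M-1)t\big)^\top .
\end{equation}
Here $A=\delta$, $|f_t|^2\le2\delta M$, and $|f_t-f_r|^2\le C\delta M^3|t-r|^2$. The conditional variances of $\mu_t$ and $\mu_t-\mu_r$ are thus at most $C\delta^2M$ and $C\delta^2M\min(1,M|t-r|)$. Hence there is $c_1\in(0,\delta_0]$ such that $P\in\PP_s$ whenever $\delta\le c_1M^{-1/2-s}$.

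Expand $d\widetilde B$ in the cosine basis. By Lemma \ref{L1}, the prices under $P'$ are distributed as those under $P$ plus the independent process
\[
\sqrt{2\delta}\sum_{j\ge M}\xi_j\frac{\sin\pi jt}{\pi j}.
\]
This process vanishes at $t=0$ and $t=1$, so it can be counted as part of the noise.

The vectors $\mathbf v_j=(\sin(\pi jl/m))_{1\le l<m}$, $1\le j<m$, are orthogonal with squared norm $m/2$. Moreover $\mathbf v_{j'}=\pm\mathbf v_j$ if $j'\equiv\pm j\pmod{2m}$, and $\mathbf v_{j'}=0$ if $m$ divides $j'$. The covariance matrix of the added process on the grid therefore has eigenvalues at most $C\delta m(j^{-2}1\{j\ge M\}+m^{-2})$, $1\le j<m$. Apply \eqref{KL} with $\Sigma=\eta^2\mathbf I$ to the two noise vectors. By data processing,
\begin{equation}\label{daily}
\mathrm{KL}(\text{one day of data}\mid\HH)\le C\delta^2m^2M^{-3}.
\end{equation}

For $n\le m^2$, take
\begin{equation}\label{choice}
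M=\lceil(nm^2)^{1/(4+2s)}\rceil\le m,\qquad\delta=c_2M^{-1/2-s}\asymp d_s .
\end{equation}
The total divergence is at most $Cc_2^2$, which is small for small $c_2$. Note that $\sqrt n\,d_s\to\infty$ exactly when $n^3/m^{2+4s}\to\infty$. For $n>m^2$, take $M=m$ and $\delta=c_2\min(m^{-1/2-s},\sqrt{m/n})$. The divergence is again small, and $\sqrt n\,\delta\to\infty$ as $m\to\infty$. This also proves the last assertion of the theorem.

\emph{The term $m^{-1/2}$ for $s=0$.} Let $f_t$ have coordinates $\sqrt{\delta m}\,1\{j-1<mt\le j\}$, $1\le j\le m$. Then $\xi^\top\int f$ has the same law on the grid as $\sqrt\delta\widetilde B$, so the two data laws coincide. Since $\Var(\mu_t\mid\HH)\le\delta^2m/v$, the drift is admissible for $\delta\le c_1m^{-1/2}$, after decreasing $c_1$ if necessary. For $n>m^2$ this term dominates $d_0$.

\emph{The term $n^{-1/2}$.} Take no drift and change $\lambda$ to $\lambda+\delta$, with $\delta=c_2n^{-1/2}$. This moves $\kappa_0$ and $\omega^g$ by positive multiples of $\delta$. Adjust $b$ so that $b+a\kappa_0$ is unchanged. The divergence between the jump processes on $[0,n]$ is at most $Cc_2^2$, and it remains to compare the laws of $V_0$. This variable is $\alpha\nu Q_0$ plus an independent remainder, and the two remainders can be coupled within $C\delta$ in $L_1$. The nondegenerate Gaussian quadratic form $Q_0$ has a density. By continuity of translation in $L_1$, the laws of $V_0$ are close in total variation when $c_2$ is small. \closepf

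\subsection{Proof of Theorem \ref{T2}}

Given $\HH$, the covariance matrix of the $m$ observed increments of a day dominates, in each of our Gaussian laws, the matrix $\Sigma_*$ defined by
\[
w^\top\Sigma_*w=\frac vm|w|^2+\eta^2\sum_{j<m}(w_{j+1}-w_j)^2 .
\]
For every $j$,
\[
w_j^2\le\frac{|w|^2}{m}+2|w|\Big\{\sum_{l<m}(w_{l+1}-w_l)^2\Big\}^{1/2}\le C\sqrt m\,w^\top\Sigma_*w .
\]
This bounds the diagonal of $\Sigma_*^{-1}$ by $C\sqrt m$. Consequently,
\begin{equation}\label{Sig}
\max_{j,l}|(\Sigma_*^{-1})_{jl}|\le C\sqrt m,\qquad
\|\Sigma_*^{-1}\|_{\mathrm{op}}\le Cm,\qquad
\|\Sigma_*^{-1}\|_F^2\le Cm^{5/2}.
\end{equation}

\emph{Part (a).} Choose an increasing subsequence $(n_l,m_l)$ with $n_l\ge n_{l-1}^4$, and put $n_0=0$. Let $(M_l,\delta_l)$ be given by \eqref{choice}. For $u\in[0,\delta_0]$ and $\tau\in\{0,1\}^{\mathbb N}$, let $P_{u,\tau}\in\PP_s$ have shift $u$. On the days $n_{l-1}<i\le n_l$, it uses the drift from \eqref{cos} with $(M,\delta)=(M_l,\tau_l\delta_l)$.

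At stage $l$, compare $P_{u,\tau}$, where $\tau_l=1$, with $P_{u+\delta_l,\tau'}$, where $\tau'$ differs from $\tau$ only in coordinate $l$. By \eqref{daily}, the days after $n_{l-1}$ contribute at most $Cc_2^2$ to the divergence. On each earlier day the covariance matrices differ by $(\delta_l/m_l)\mathbf I$. By \eqref{KL}, \eqref{Sig} and $d_s\le d_0$, such a day contributes at most $C\delta_l^2\sqrt{m_l}\le Cc_2^2n_l^{-1/4}$. The total is at most $Cc_2^2$.

For small $c_2$, the two probabilities of an error of at least $(1-\phi)\delta_l/2$ therefore sum to at least $1/2$. Under a uniform $u$ and independent fair bits $\tau$, the average error probability at stage $l$ is at least $(1-\delta_l/\delta_0)/4$. The reverse Fatou lemma gives a pair $(u,\tau)$ for which the upper limit is at least $1/4$.

\emph{A block construction.} Consider a change of parameters that leaves $\rho\sigma_t$ and the price jumps unchanged and replaces $V$ by $V+\delta U$. Suppose that $U\ge0$ is adapted to $W$ and the jumps, that $\|\sup_{[i-1,i]}U\|_p\le Cp^2$, and that $U$ has the property in Proposition \ref{P1}(c). Let $P'$ be the new law with no drift.

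Put $k=\lceil m^{1/2}n^{-1/4}\rceil$ and $\Delta=k/m$, so that $\sqrt\Delta\asymp d_0$. Split each day into blocks $(t_l,t_{l+1}]$ of between $k$ and $2k$ sampling intervals. Let $P$ have the old parameters and the drift of Lemma \ref{L1}, with coordinates
\[
f_{t,l}=\{\delta U_{t_l}/(t_{l+1}-t_l)\}^{1/2}\,1\{t_l<t\le t_{l+1}\}.
\]
Then $\Var(\mu_t\mid\HH)\le\delta^2\sup U^2/(v\Delta)$. Hence $P\in\PP_0$ if $\delta\le c_2\sqrt\Delta$ with $c_2$ small.

We pass from $P$ to $P'$ in two steps. First add to the price, on each block, an independent Brownian bridge with variance rate $\delta U_{t_l}$. The covariance matrix of these bridges on the grid is block diagonal, with entries at most $2\delta\Delta\sup U$. Counting them as noise costs an expected divergence of at most $Cmk\delta^2\Delta^2=C\delta^2m^2\Delta^3$ per day. The total added component is now a Gaussian martingale with variance rate $\delta U_{t_l}$.

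Second, change this rate to $\delta U_t$, which gives $P'$. The covariance of the increments changes by $\delta\operatorname{diag}(w_j)$, where $w_j$ is the integral of $U_t-U_{t_l}$ over the $j$th sampling interval. By \eqref{KL}, we must bound the expectation of
\[
\|\Sigma_*^{-1/2}\operatorname{diag}(w_j)\Sigma_*^{-1/2}\|_F^2=\sum_{j,j'}w_jw_{j'}(\Sigma_*^{-1})_{jj'}^2,
\]
and we may treat the two parts of $U$ separately. For the martingale part, $Ew_j^2\le C\Delta/m^2$ and terms from different blocks are uncorrelated. By \eqref{Sig}, its contribution is at most $C\,mk\cdot\Delta m^{-2}\cdot m=Cm\Delta^2$. For the absolutely continuous part, $Ew_j^2\le C\Delta^2/m^2$, and the operator norm bound gives $Cm\Delta^2$ as well.

Since $m\Delta\ge1$, each step costs at most $Cn\delta^2m^2\Delta^3\le Cc_2^2$ over $n$ days. The stock data under $P$ and $P'$ are thus close in total variation, even jointly with $\HH$.

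\emph{Part (b).} Use the shift, for which $U=1$, with $\delta=c_2\sqrt{\Delta/\log m}$. Given $\HH$, the drift on a block is a continuous Gaussian martingale with variance at most $c_2^2/(v\log m)$. There are at most $m^3$ blocks, so
\[
P\Big(\sup_{t\le n}|\mu_t|>K\Big)\le2m^3\exp\{-K^2v\log m/(2c_2^2)\}.
\]
This is small for small $c_2$. Replacing $\mu_t$ by $\mu_t1\{|\mu_t|\le K\}$ changes the data only on this event.

\emph{Part (c).} Take $\delta=c_2\sqrt\Delta$. For any $|\rho|<1$, multiply $\omega_1,\omega_2,\beta,\nu$ by $1+\delta$, divide $a$ by $1+\delta$, and divide $\rho$ by $\sqrt{1+\delta}$. Then $U=V$, the option data are unchanged, and $\omega^g$ and $\beta^g$ are multiplied by $1+\delta$. This proves the second assertion.

For the first, take $\rho=0$ and increase $\gamma$ by $\delta$, keeping $\gamma\omega_1$ fixed. Then
\[
U_{i-1+u}=U_{i-1}\{1-u+(\gamma+\delta)u^2\}+u^2V_{i-1}+\alpha\int_0^uU_{i-1+r}\,dr .
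\]
At integer times, $U$ is a sum of past values of $V$ with positive geometric weights. Within a day it is nonnegative and absolutely continuous, with the required moments. Since $\kappa$ is increasing in $\gamma$ with slope at least $1/3$, each of $\alpha^g,\beta^g,\gamma,\phi$ increases by at least $c\delta$. \closepf

\subsection{Proof of Theorem \ref{T3}}

For every $0<\delta\le c_1$, the proof of Theorem \ref{T1} provides $P,P'\in\PP_0$ that differ by the shift $\delta$ and satisfy
\begin{equation}\label{eight}
\mathrm{KL}(\text{one day of data}\mid\HH)\le Cm^2\delta^8 .
\end{equation}
Indeed, for $\delta\le c_1m^{-1/2}$ the data laws can be made equal. Otherwise take $M=\lfloor c_1^2/\delta^2\rfloor$ in \eqref{daily}.

\emph{Part (a).} The pair with equal data laws gives $2\mathsf b\ge c_1m^{-1/2}$. For the other bound we use a change of expectation argument, as in \citet{ds}. Let $\Phi=RV_1-I_1$, where $I_1$ is the unshifted integrated volatility. By the Cauchy--Schwarz inequality, $|E'\Phi-E\Phi|$ is at most the Hellinger distance times $(E\Phi^2)^{1/2}+(E'\Phi^2)^{1/2}$. The squared Hellinger distance is at most the divergence, so
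\[
\delta-2\mathsf b\le Cm\delta^4(2\mathsf e+\delta).
\]
If $4\mathsf b>c_1$, there is nothing to prove. Otherwise take $\delta=4\mathsf b$ and use $0<\mathsf b\le\mathsf e$ to obtain $m\mathsf b^3\mathsf e\ge c$.

\emph{Part (b).} Let $\delta=\varepsilon m^{-1/4}$ for a small fixed $\varepsilon$. The constants below do not depend on $\varepsilon$. Given $\HH$, couple the data under $P$ and $P'$ maximally and independently on each day. By \eqref{eight} and Pinsker's inequality, the resulting measures $y_i$ and $y_i'$ differ with probability at most $C\varepsilon^4$. Since $\|y_i-y_i'\|_2\le Cm^{-1/4}$, H\"older's inequality gives
\[
\|y_i-y_i'\|_{6/5}\le C\varepsilon^{4/3}m^{-1/4}=C\varepsilon^{1/3}\delta .
\]

Let $\Lambda(\theta;y)=n^{-1}\sum_iz_i(\theta;y)\{RV_i-h_i(\theta;y)\}$ be the score. By \eqref{env} and $\|\Gamma_i^2\|_6\le C$,
\begin{equation}\label{score}
E\sup_{\theta\in\Theta}|\Lambda(\theta;y)-\Lambda(\theta;y')|\le C\varepsilon^{1/3}\delta .
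\end{equation}
By \eqref{env} and \eqref{ES}, $\dot\Lambda(\theta_0;y)\to-H$ in probability, and the second derivatives of $\Lambda$ are $O_p(1)$ uniformly on $\Theta$.

Suppose both estimators are within $(1-\phi)\delta/3$ of their targets. They are then interior zeros of their scores, and they are at least $(1-\phi)\delta/3$ apart. Outside an event of vanishing probability, the derivative bounds show that their distance is at most $C\sup_\theta|\Lambda(\theta;y)-\Lambda(\theta;y')|$. By \eqref{score} and Markov's inequality, the supposed event has probability at most $C\varepsilon^{1/3}+o(1)$. This is below $1/2$ for small $\varepsilon$, so one of the two error probabilities is at least $1/4$. \closepf

\subsection{Proof of Theorem \ref{T4}}

Constants in $L_p$ bounds may now depend on $p$. Fix $k\le k_0$ and $\iota\in\{1,2\}$, and put $\Delta=k/m\le2m^{-1/2}$. With $g_j(t)=g(mt-j)$, the pre-average of the price is $\bar X_j=\int g_j\,dX$. Sums over $j$ run over $j\equiv\iota\pmod3$ with $1\le j\le m-12k$. Define
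\[
G(r,t)=c_k^{-1}\sum_j\{g_j(r)g_{j+3}(t)+g_{j+3}(r)g_j(t)\}.
\]
This kernel is bounded by $C$ and vanishes for $|r-t|>12\Delta$. Since $g(u)g(u-3)$ is constant on the intervals $(3l,3l+3]$, we have $G(t,t)=2$ for $13\Delta\le t\le1-13\Delta$. On each day, let $S=(S^I,S^J)^\top$, where
\[
\Xi_t=\int_0^tG(r,t)\sigma_r\,dB_r,\quad
S^I=\int_0^1\Xi_t\sigma_t\,dB_t,\quad
S^J=\int_0^1\sum_TL_TG(T,t)\,\sigma_t\,dB_t .
\]
The last integral is taken conditionally on the jumps, which are independent of $(B,W)$. The Burkholder--Davis--Gundy (BDG) inequality gives $\|\Xi_t\|_p+\|S\|_p\le C\sqrt\Delta$.

\begin{lemma}\label{L2}
Let $\mathcal G_\iota$ be generated by $\mathcal F_\infty$ and the noise at indices $j\not\equiv\iota\pmod3$. Then $x_i^{(k,\iota)}-x_i=S_i+R_i+\mathcal E_i$, where
\[
\|R_i\|_{4/3}\le C(\Delta^{1/2+s}+m^{-1/2}),\qquad
\big\|E(|\mathcal E_i|^2\mid\mathcal G_\iota)\big\|_2\le Cm/k^3,
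\]
and the $\mathcal E_i$ are centered and independent given $\mathcal G_\iota$. Moreover, $\|\widehat x_i-x_i\|_{4/3}\le Cm^{-1/4}$ and $\|\widehat x_i\|_p\le C$ for every $p$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}.}
Split the price into its Brownian, drift and jump parts $X^\sigma,X^\mu,X^L$. Put $X^c=X^\sigma+X^\mu$ and $L^*=\sum_T|L_T|$, and let $N$ be the number of jumps on the day. For every $p$,
\[
\|\bar X_j^\sigma\|_p\le C\sqrt\Delta,\quad
\|\bar X_j^\mu\|_p\le C\Delta,\quad
\|\bar\epsilon_j\|_p\le Ck^{-1/2},\quad
\sum_j|\bar X_j^L|\le CkL^* .
\]
The same bounds hold with $j+3$ in place of $j$. Since all moments are available, taking a maximum over $j$ in the first two costs at most a factor $Cm^{1/80}$. The bounds also show that $k^{-1}\sum_j(\bar X_j^2+\bar X_{j+3}^2)$ and $\widehat x_i$ have bounded moments of all orders. The error bound for $\widehat x_i$ follows from the decomposition at $k=k_0$.

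\emph{Step 1: noise.} Let $\mathcal E$ collect all terms of $x^{(k,\iota)}$ that contain $\bar\epsilon_j$ or $\bar\epsilon_{j+3}$. The $\chi_j$ are $\mathcal G_\iota$-measurable. The averages $\bar\epsilon_j$ and $\bar\epsilon_{j+3}$ use disjoint sets of indices congruent to $\iota$ modulo 3. Hence the summands are conditionally centered, and they are conditionally independent when more than $12k$ apart or on different days. Thus
\[
E(|\mathcal E|^2\mid\mathcal G_\iota)\le\frac Ck\sum_j\Big(\frac{\bar X_j^2+\bar X_{j+3}^2}{k}+\frac1{k^2}\Big).
\]
The $L_2$ norm of the right side is at most $C(k^{-1}+mk^{-3})\le Cm/k^3$.

\emph{Step 2: the full sums.} Write $\bar X_j\bar X_{j+3}/c_k=q_j^{cc}+q_j^{cL}+q_j^{LL}$ according to the continuous and jump parts. We claim that, up to errors $O(\Delta^{1/2+s})$ in $L_{4/3}$,
\begin{equation}\label{full}
\sum_jq_j^{cc}=I+S^I,\qquad\sum_jq_j^{cL}=S^J,\qquad\sum_jq_j^{LL}=J .
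\end{equation}

By It\^o's formula, the Brownian part of the first sum is $\frac12\int G(t,t)V_t\,dt+S^I=I+S^I+O(\Delta)$. The products of two drift terms contribute $O(\Delta)$. In the $j$th mixed term, replace $\mu_t$ by $\mu_{j/m}$. By Assumption \ref{A2}(a), the total cost is $O\{(m/k)\Delta^{1/2}\Delta^{1+s}\}=O(\Delta^{1/2+s})$. What remains is a stochastic integral whose predictable integrand is $O(\Delta)$ in every $L_p$, so it is $O(\Delta)$.

The second sum differs from $S^J$ by at most $CL^*\max_j|\bar X_j^\mu|$, which is $O(\Delta^{3/4})$. The third sum equals $J$ unless two jumps are within $12\Delta$ of each other or one is within $13\Delta$ of an endpoint. Given $N$ and the sizes, this event has probability at most $CN^2\Delta$, and the error is at most $C(L^*)^2$. Its $L_{4/3}$ norm is therefore $O(\Delta^{3/4})$. As $s\le1/4$, \eqref{full} follows.

\emph{Step 3: misclassification.} It remains to show that
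\begin{equation}\label{mis}
\Big\|\sum_j\chi_j|q_j^{cc}|\Big\|_{4/3}+\Big\|\sum_j(1-\chi_j)(|q_j^{cL}|+|q_j^{LL}|)\Big\|_{4/3}\le Cm^{-1/2}.
\end{equation}
Put $u=m^{-1/5}$. Let $\Omega$ be the event that $|\bar X_j^c+\bar\epsilon_j|\le u$ at bandwidth $k_0$ for all admissible $j\equiv0\pmod3$. Markov's inequality with a high moment gives $P(\Omega^c)\le Cm^{-2}$. Both sums in \eqref{mis} have bounded moments, so we may work on $\Omega$.

On $\Omega$, the window of every alarm contains a jump. Hence $\{j:\chi_j=1\}$ lies in a set of at most $C(N+1)k_0$ indices that is determined by the jump times. Apply BDG conditionally on the jumps to $\bar X_j^\sigma$, and the maximal bound to $\bar X_j^\mu$. The first sum in \eqref{mis} is then $O(k_0\Delta/k)=O(m^{-1/2})$.

If a jump time $T$ has $mT$ within $12k_0$ of $0$ or $m$, then $\chi_j=1$ for every window that contains $T$. For any other jump, choose the smallest $j(T)\equiv0\pmod3$ with $6k_0-6<mT-j(T)\le6k_0$. This index is admissible, and at bandwidth $k_0$ it gives weight one to $L_T$. Call the jump \emph{missed} if $j(T)$ is not an alarm. Windows with $\chi_j=0$ contain only missed jumps. The second sum in \eqref{mis} is thus at most $C\ell^2+C\ell\max_j|\bar X_j^c|$, where $\ell$ is the sum of $|L_T|$ over missed jumps.

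On $\Omega$, a missed jump satisfies $|L_T+O_T|\le2u$, where $O_T$ is the weighted sum of the other jumps in its window. Condition on the jump times and the other sizes. The density bound gives
\[
E\big[|L_T|^{8/3}1\{|L_T+O_T|\le2u\}\mid\cdot\,\big]\le Cu(|O_T|+u)^{8/3}.
\]
Each other jump falls in that window with probability $O(m^{-1/2})$, so $E(|O_T|^{8/3}\mid N)\le CN^{8/3}m^{-1/2}$. Summing over the jumps gives
\[
E[\ell^{8/3}1_\Omega]\le Cu(u^{8/3}+m^{-1/2})\le Cm^{-7/10}.
\]
Hence $\|\ell1_\Omega\|_{8/3}\le Cm^{-1/4-1/80}$. Since $\|\max_j|\bar X_j^c|\|_{8/3}\le Cm^{-1/4+1/80}$, we obtain \eqref{mis}. \closepf

\medskip
The error of day $i$ enters $\Psi$ with the $4\times2$ weight
\[
\widehat w_i(\theta)=\widehat z_i(\theta)\,(1,0)-\sum_{l=1}^{n-i}\gamma^{l-1}\widehat z_{i+l}(\theta)\,(\alpha^g,\beta^g).
\]
Let $w_i$ be the same expression at $\theta_0$, with $z$ in place of $\widehat z$. Because of leverage, $w_i$ can be correlated with $S_i$. The next lemma controls this correlation.

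\begin{lemma}\label{L3}
We have $\|n^{-1}\sum_{i=1}^nw_iS_i\|_2\le C(\Delta+\sqrt{\Delta/n})$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L3}.}
By \eqref{env}, $\|w_i-w_i^{(l)}\|_p\le C\bar\gamma^{|i-l|}$. For $l>i$, $S_i$ is unchanged. For $l<i$, the volatility on day $i$ changes by at most $C|V_{i-1}-V_{i-1}^{(l)}|$, so BDG gives $\|S_i-S_i^{(l)}\|_p\le C\sqrt\Delta\,\bar\gamma^{i-l}$. This bound is immediate for $l=i$. By \eqref{ES}, the variance is at most $C\Delta/n$.

For the mean, condition on the jumps and on all days other than $i$. Then $w_i$ depends on the Brownian motions only through $Q_i$. Each $h_l$ and $\dot h_l$ is affine in $Q_i$ with bounded slope, and $h_l\ge c$. Thus each entry of $w_i$ is a smooth function $\Phi(Q_i)$. The functions $\Phi,\Phi',\Phi''$ are bounded by polynomials whose coefficients have bounded moments.

We use Gaussian integration by parts \citep[Section 1.3]{nualart}. If $F$ is a square-integrable functional of $W$ with square-integrable Malliavin derivative $\nabla F$, and $A_t$ is adapted and square integrable, then
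\[
E\Big[F\int A_t\,dB_t\Big]=\rho\,E\int(\nabla_tF)A_t\,dt .
\]
Here $\nabla_tQ_i=\zeta_t:=2\int_t^1e^{\alpha(1-u)}(1-u)Z_{i,u}\,du$, and $|\nabla_r\zeta_t|\le C$. By the support of $G$,
\[
E[\Phi(Q_i)S_i^J]=\rho\,E\int_0^1\Phi'(Q_i)\zeta_t\sigma_t\sum_TL_TG(T,t)\,dt=O(\Delta).
\]
Similarly, $E[\Phi(Q_i)S_i^I]=\rho\int_0^1E[\Phi'(Q_i)\zeta_t\sigma_t\Xi_t]\,dt$. Put $t'=\max(t-12\Delta,0)$. Proposition \ref{P1} gives $\|\sigma_t-\sigma_{t'}\|_2\le C\sqrt\Delta$, so replacing $\sigma_t$ by $\sigma_{t'}$ costs $O(\Delta)$. A second integration by parts yields
\[
E[\Phi'(Q_i)\zeta_t\sigma_{t'}\Xi_t]
=\rho\,E\int_{t'}^t\nabla_r\{\Phi'(Q_i)\zeta_t\}\,\sigma_{t'}G(r,t)\sigma_r\,dr=O(\Delta).
\]
This proves the lemma. \closepf

\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.}
Put $\varepsilon=n^{-1/2}+m^{-1/4}$. By Lemma \ref{L2}, H\"older's inequality and \eqref{ES}, the sample moments of $\widehat x$ used in $\check\theta$ are within $O_p(\varepsilon)$ of the moments of $x$. The denominators in the formulas for $\check\theta$ are $\Var J_i$, $\psi_1$ and the variance of \eqref{ma}. The first and last are at least $c$ by nondegeneracy. Since $D_i$ increases when a jump is added, $\psi_0\ge0$ and so $\psi_1\ge\beta^g$. Also, $\gamma$ is bounded away from one. The formulas are therefore uniformly Lipschitz near the true moments, and $\check\theta-\theta_0=O_p(\varepsilon)$.

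Let $\Psi^0(\theta)=n^{-1}\sum_i\widehat z_i(\theta)\{I_i-h_i(\theta)\}$. Changing the order of summation gives
\[
\Psi(\check\theta)-\Psi^0(\check\theta)=\frac1n\sum_{i=1}^n\widehat w_i(\check\theta)(S_i+R_i+\mathcal E_i)+O_p(n^{-1}),
\]
where the last term comes from the days before the sample. By \eqref{env}, the suprema over $\Theta$ of $\widehat w_i$ and its derivative have bounded moments of all orders, and
\begin{equation}\label{wz}
\|\widehat z_i(\theta_0)-z_i\|_{5/4}+\|\widehat w_i(\theta_0)-w_i\|_{5/4}\le C(m^{-1/4}+\bar\gamma^i).
\end{equation}

We treat the three errors in turn. By H\"older's inequality, the $R_i$ contribute $O_p(\Delta^{1/2+s}+m^{-1/2})$. The weights $\widehat w_i(\check\theta)$ are $\mathcal G_2$-measurable, so the $\mathcal E_i$ contribute $O_p(\{m/(nk^3)\}^{1/2})$. For the $S_i$, replacing $\widehat w_i(\check\theta)$ by $w_i$ costs $O_p(\varepsilon\sqrt\Delta)$, and then Lemma \ref{L3} applies.

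With the choice \eqref{k}, we have
\[
\Delta\le2m^{-1/2},\qquad
\Delta^{1/2+s}\le d_s+m^{-1/2},\qquad
\{m/(nk^3)\}^{1/2}\le d_s+n^{-1/2}m^{-1/4}.
\]
Therefore
\begin{equation}\label{gap}
\Psi(\check\theta)-\Psi^0(\check\theta)=O_p(d_s+m^{-1/2})+o_p(n^{-1/2}).
\end{equation}

Next, \eqref{env}, \eqref{ES} and Lemma \ref{L2} give $\dot\Psi^0(\theta_0)=-H+O_p(\varepsilon)$ and $\widehat H=H+O_p(\varepsilon)$. They also show that the second derivatives of $\Psi^0$ are $O_p(1)$ uniformly on $\Theta$. Taylor's formula and \eqref{gap} yield
\[
\widehat\theta-\theta_0=\widehat H^{-1}\Psi^0(\theta_0)+O_p(\varepsilon^2+d_s+m^{-1/2})+o_p(n^{-1/2}),
\]
where $\varepsilon^2\le2n^{-1}+2m^{-1/2}$.

Finally, $\Psi^0(\theta_0)=n^{-1}\sum_i\widehat z_i(\theta_0)D_i$, and $D_i$ is independent of $\mathcal F_{i-1}$ and the noise. Hence
\[
E\Big|\Psi^0(\theta_0)-\frac1n\sum_iz_iD_i\Big|^2=\frac{E[D_1^2]}{n^2}\sum_i\|\widehat z_i(\theta_0)-z_i\|_2^2=o(n^{-1}),
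\]
by \eqref{wz} and interpolation with the bounded higher moments. This proves the expansion. If $n^3/m^{2+4s}\to0$, then $d_s+m^{-1/2}=o(n^{-1/2})$. The limit law follows from the central limit theorem for the stationary ergodic martingale differences $z_iD_i$. \closepf

\end{document}
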